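# On the Number of Variables Selected by the Generalized Elastic Net Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many variables the generalized Elastic Net (gEN) selects in a linear model with $n$ observations and $p$ correlated Gaussian covariates. We prove that this number is equivalent to the expected size of a fixed-design Lasso whose noise level is explicit and increases with the ridge parameter. This holds for every positive definite covariance matrix, as soon as the expected size is large compared with $\log p$ and small compared with $n/\log^2p$. We deduce that, with $q$ active variables and under a compatibility condition, gEN and the Lasso select at most of order $\sqrt{nq\log p}$ variables, and we show that this order is attained. For the block design on which gEN was first tested, we find the exact asymptotic number of false positives: the ridge term of the Elastic Net increases it, whereas that of gEN decreases it. Without noise and with $p=n$, gEN can have $O(\log n)$ false positives, while every Lasso solution that finds the active signs has of order $\sqrt{n\log n}$.

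## 1. Introduction

When covariates are highly correlated, penalized regression rarely finds exactly the active variables, and one wants to know how many others it keeps. We consider this question for the model
$$
y=X\beta^\star+\epsilon, \tag{1}
$$
where $X$ is an $n\times p$ matrix and $\beta^\star$ has $q\ge1$ non null components, under the following assumption.

**(A1)** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma\ge0$.

For $\lambda>0$, $\eta\ge0$ and a positive semidefinite matrix $Q$, let
$$
\widehat\beta\in\operatorname*{Argmin}_{\beta\in\mathbb R^p}\ \|y-X\beta\|_2^2+\lambda\|\beta\|_1+\eta\,\beta'Q\beta . \tag{2}
$$
The case $\eta=0$ is the Lasso [10] and the case $Q=I_p$ is the Elastic Net [18]. Zhu, Adjakossa, Lévy-Leduc and Ternès [17] whiten the design and put the ridge penalty on the whitened coefficients $\Sigma^{1/2}\beta$. Their estimator, gEN, is therefore the case $Q=\Sigma$.

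The theory in [17], like that of Zhao and Yu [15] for the Lasso, concerns the event that no false positive occurs. The simulations in [17] report something else: gEN has a smaller false positive rate than the Elastic Net, especially when the signal is strong. This leads to the question studied here. *How many variables does gEN select, and what does its ridge term do to this number?*

Three kinds of results are available for the size $\|\widehat\beta\|_0$ of the Lasso.

First, the bounds of [4], [14] and [3] are of order $q$ times the largest eigenvalue, or a largest sparse eigenvalue, of $X'X/n$. In the design of [17], the largest $k$-sparse eigenvalue grows linearly in $k$, and these bounds do not improve on $\min(n,p)$.

Second, for a fixed design and $\sigma>0$, the expected size equals the number of degrees of freedom [19]. Bellec and Zhang [2] show that the variance of the size is at most of order its expectation times $\log p$. They also bound the expectation by a multiple of $q\log p$ under a restricted eigenvalue condition, when $\lambda$ is of order $\sigma\sqrt{n\log p}$. These arguments use the randomness of $\epsilon$ only, whereas the effect that we describe comes from the randomness of $X$.

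Third, Miolane and Montanari [9] for $\Sigma=I_p$, and Celentano, Montanari and Wei [5] for general $\Sigma$, compare the Lasso with a fixed-design problem. The latter work is the closest to ours. It determines $\|\widehat\beta\|_0$ up to $o(n)$ when $n$ and $p$ are of the same order and when $\sigma$ and the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$.

We obtain such a comparison for sizes that are $o(n)$, with a vanishing *relative* error and with no condition on the eigenvalues of $\Sigma$, on $\beta^\star$ or on $\sigma$. To our knowledge this is new even for the Lasso. For gEN, it shows that the ridge term acts on the size as additional noise. When many variables are almost interchangeable, noise breaks the ties between them, and so a ridge penalty can make the Lasso sparser.

Section 2 contains the general results. Section 3 applies them to the design of [17], Section 4 discusses their scope, and Section 5 collects the proofs.

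## 2. Theoretical results

All parameters are deterministic and may depend on $n$ unless they are called fixed, and $p\to\infty$ as $n\to\infty$. Statements about $\widehat\beta$ hold uniformly over the minimizers of (2). We write
$$
\ell=\frac{\lambda}{2n},\qquad \tau=\frac\eta n,\qquad \Omega=\Sigma+\tau Q,\qquad L=\log(ep),\qquad \|h\|_\Sigma^2=h'\Sigma h .
$$
The next assumption lets us treat the three estimators together.

**(A2)** There are $\omega\ge1$ and a fixed $K$ such that $\omega\Sigma\preceq\Omega\preceq K\omega\Sigma$.

For gEN and the Lasso, (A2) always holds, and we take $\omega=1+\tau$ and $K=1$. For the Elastic Net it holds with $\omega=1$ if $\tau/\lambda_{\min}(\Sigma)$ is bounded. If $\beta$ has support $A$, let
$$
\operatorname{df}(\beta)=\omega\operatorname{tr}\big(\Sigma_{AA}\Omega_{AA}^{-1}\big).
$$
Then $|A|/K\le\operatorname{df}(\beta)\le|A|$. In particular, $\operatorname{df}(\beta)=\|\beta\|_0$ for gEN and the Lasso.

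Define the population criterion and its perturbed minimizer by
$$
\mathcal R(\beta)=\tfrac12\|\beta-\beta^\star\|_\Sigma^2+\ell\|\beta\|_1+\tfrac\tau2\beta'Q\beta,
\qquad
\beta(w)=\operatorname*{Argmin}_\beta\{\mathcal R(\beta)-w'\beta\}.
$$
With $W\sim\mathcal N(0,\Sigma)$, set
$$
\bar\beta=\beta(0),\qquad v^2=\sigma^2+\|\bar\beta-\beta^\star\|_\Sigma^2,\qquad \nu=\frac v{\sqrt n},\qquad m=\mathbb E\operatorname{df}(\beta(\nu W)),\qquad M=m+L. \tag{3}
$$
We have $v>0$, since $\ell>0$ and $\beta^\star\ne0$ imply $\bar\beta\neq\beta^\star$.

We start with a lemma on this Gaussian problem, whose variance bounds follow the method of [2].

**Lemma 2.1.** *Assume (A2) and let $D(t)=\omega\,W'(\beta(t\nu W)-\bar\beta)/\nu$. There is a constant $C$, depending only on $K$, such that for $|t-1|\le1/(2L)$,*
$$
\mathbb E|D(t)-m|\le C\big(\sqrt{ML}+ML|t-1|\big),
\qquad
\mathbb E|\operatorname{df}(\beta(\nu W))-m|\le C\sqrt{ML}.
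$$

Our main result states that $m$ also describes the estimator (2).

**Theorem 2.2.** *Assume (A1), (A2) and $ML^2=o(n)$. Then*
$$
\operatorname{df}(\widehat\beta)=m+O_P(\varepsilon_nM),
\qquad
\varepsilon_n=\Big(\frac LM\Big)^{1/2}+\Big(\frac{ML^2}n\Big)^{1/4}.
$$
*In particular, for gEN and the Lasso, $\|\widehat\beta\|_0/m\to1$ in probability whenever $L\ll m\ll n/L^2$.*

Let us spell this out for gEN. Denote by $\beta^0(w)$ the vector $\beta(w)$ for $\tau=0$, and let $\bar\beta^0=\beta^0(0)$. Thus $\beta^0(\nu W)$ is a Lasso estimator with fixed design $\Sigma^{1/2}$ and noise level $\nu$. When $Q=\Sigma$, a change of scale gives $\beta(w)=\beta^0(w)/(1+\tau)$, so that
$$
m=\mathbb E\|\beta^0(\nu W)\|_0 .
$$
The ridge parameter enters only through $v$. The optimality condition $(\beta^\star-\bar\beta^0)'\Sigma\bar\beta^0=\ell\|\bar\beta^0\|_1$ yields
$$
v^2=\sigma^2+\|\bar\beta^0-\beta^\star\|_\Sigma^2+2\kappa\ell\|\bar\beta^0\|_1+\kappa^2\|\bar\beta^0\|_\Sigma^2,
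\qquad \kappa=\frac{\eta}{n+\eta}. \tag{4}
$$
Hence $v$ is nondecreasing in $\eta$. Since the last three terms add up to $\|\beta^\star\|_\Sigma^2$ when $\kappa=1$, we also have
$$
\sigma^2+\kappa^2\|\beta^\star\|_\Sigma^2\le v^2\le\sigma^2+\|\beta^\star\|_\Sigma^2 . \tag{5}
$$

The next theorem gives an explicit bound in which no largest eigenvalue appears. Let $S$ be the support of $\beta^\star$. We use the standard compatibility condition.

**(A3)** $\Sigma_{jj}\le1$ for all $j$, and there is a fixed $\phi>0$ such that $\phi\|h_S\|_1\le\sqrt q\,\|h\|_\Sigma$ whenever $\|h_{S^c}\|_1\le3\|h_S\|_1$.

**Theorem 2.3.** *Assume (A1) and (A3), and let $\widehat\beta$ be the gEN estimator with any $\eta\ge0$. Set*
$$
m^\star=\sqrt{nqL}\ \min\Big(1,\frac{\ell\sqrt q}{v}\Big).
$$
*If $\lambda\ge8v\sqrt{nL}$ and $m^\star L^2=o(n)$, then $M=O(m^\star)$ and $\|\widehat\beta\|_0=O_P(m^\star)$.*

The condition on $m^\star$ holds as soon as $qL^5=o(n)$. By (5), the condition on $\lambda$ holds for all $\eta$ if $\lambda\ge8\sqrt{nL\operatorname{Var}(y_1)}$. Note that the bound is nonincreasing in $\eta$.

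## 3. Application to the block design

In the experiments of [17], $\Sigma$ is a correlation matrix. Its off-diagonal entries are $\alpha_1$ between two active variables, $\alpha_2$ between an active and a non active variable, and $\alpha_3$ between two non active variables. The first $q$ components of $\beta^\star$ are equal to $b>0$ and the others are null.

We take $\alpha_1,\alpha_2,\alpha_3\in(0,1)$, set
$$
\bar\alpha=\alpha_1+\frac{1-\alpha_1}q,\qquad \gamma=\bar\alpha-\frac{\alpha_2^2}{\alpha_3},\qquad \delta=1-\alpha_3,
$$
and assume that
$$
\gamma>0,\qquad \alpha_2>\bar\alpha . \tag{6}
$$
The first inequality keeps $\lambda_{\min}(\Sigma)$ bounded away from $0$ as $p$ grows. The second says that the irrepresentable condition fails for $\Sigma$, because the entries of $\Sigma_{S^cS}\Sigma_{SS}^{-1}\mathbf 1$ equal $\alpha_2/\bar\alpha$. Both hold for the values used in [17], namely $(\alpha_1,\alpha_2,\alpha_3)=(0.3,0.5,0.7)$ and $q\in\{5,10\}$.

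### 3.1. Comparison with the Lasso and the Elastic Net

We first take $\lambda$ proportional to $n$, as in the theorem of [17]. Define
$$
\Delta_\tau=\frac{\ell(1-\alpha_2/\alpha_3)+\tau b}{\gamma+\tau/q},\qquad
\mu_\tau=\frac{\alpha_2\Delta_\tau-\ell}{\alpha_3},\qquad
v_\tau^2=\sigma^2+\frac{\ell^2}{\alpha_3}+\gamma\Delta_\tau^2 .
$$
With $x_0=qb-\Delta_0$ and $\kappa=\tau/(1+\tau)$, let
$$
c_{\rm gEN}(\tau)=\frac{\sqrt\delta\,\mu_0}{\big[v_0^2+2\kappa\ell(x_0+\mu_0)+\kappa^2(\bar\alpha x_0^2+2\alpha_2x_0\mu_0+\alpha_3\mu_0^2)\big]^{1/2}},
\qquad
c_{\rm EN}(\tau)=\frac{(\delta+\tau)\mu_\tau}{\sqrt\delta\,v_\tau}.
$$
Their common value at $\tau=0$ is denoted by $c_{\rm Lasso}$.

**Theorem 3.1.** *Assume (A1). Let $q,\alpha_1,\alpha_2,\alpha_3,b,\sigma,\ell,\tau$ be fixed, with (6) and $x_0>0$. Suppose that $p/\sqrt n\to\infty$ and $L^5=o(n)$. Then each of the three estimators gives the right sign to all active variables with probability tending to one, and its number of false positives is*
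$$
(c+o_P(1))\sqrt{2n\log(p/\sqrt n)},
$$
*where $c$ is the corresponding constant. Moreover, $c_{\rm gEN}$ is strictly decreasing and $c_{\rm EN}$ is strictly increasing, so that*
$$
0<c_{\rm gEN}(\tau)<c_{\rm Lasso}<c_{\rm EN}(\tau')\qquad\text{for all }\tau,\tau'>0 .
$$

For example, with $q=5$, the correlations of [17], $\sigma=1$, $\lambda=2n$ and $\eta=n$, the formulas give:

| | $c_{\rm gEN}$ | $c_{\rm Lasso}$ | $c_{\rm EN}$ |
|---|---|---|---|
| $b=1$ | 0.22 | 0.31 | 2.1 |
| $b=10$ | 0.033 | 0.31 | 5.5 |

For $\tau>0$, $c_{\rm gEN}$ is of order $1/b$ as $b$ grows, while $c_{\rm EN}$ increases with $b$. This agrees qualitatively with both observations of [17] recalled in the introduction. The gain has no first-order cost in prediction once gEN is rescaled: by (11) below, $(1+\tau)\widehat\beta$ and the Lasso are both within $o_P(1)$ of $\bar\beta^0$ in the norm $\|\cdot\|_\Sigma$.

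Theorem 3.1 also shows that gEN is not sign consistent here, although the Generalized Irrepresentable Condition is checked numerically in [17]. The condition displayed there contains $\frac{2\eta}\lambda\beta^\star_S$ where the proof uses $\frac{2\eta}\lambda\Sigma_{SS}\beta^\star_S$. With the latter term, and with $\Sigma$ in place of $X'X/n$, it reduces to the usual irrepresentable condition.

Without noise, no choice of $\lambda>0$ lets the Lasso catch up with gEN.

**Corollary 3.2.** *Consider the design and the growth conditions of Theorem 3.1 with $\sigma=0$, in which case $c_{\rm Lasso}$ does not depend on $\ell$.*

1. *Uniformly in $\lambda>0$, every Lasso solution that gives the right sign to all active variables has $(c_{\rm Lasso}+o_P(1))\sqrt{2n\log(p/\sqrt n)}$ false positives.*
2. *The gEN estimator with $\eta=n$ and $\lambda=8\|\beta^\star\|_\Sigma\sqrt{nL}$ gives the right sign to all active variables with probability tending to one, and has $O_P(\log p)$ false positives.*

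### 3.2. Discussion on the bound of Theorem 2.3

Let $q=5r$ and $p=rp_0$. Let $\Sigma$ be block diagonal, with $r$ copies of the design above, each having $p_0$ variables, five active variables and correlations $(0.3,0.5,0.7)$. Its smallest eigenvalue is bounded below by an absolute constant, so (A3) holds.

**Proposition 3.3.** *There is an absolute constant $C_0$ with the following property. Assume (A1) with this design, $b\ge\ell$, $\lambda\ge C_0v\sqrt{nL}$, $L\ll m^\star\ll n/L^2$, and $\sqrt{nq}\le p^{1-\vartheta}$ for a fixed $\vartheta>0$. Then, for any $\eta\geq 0$, the gEN estimator satisfies $\|\widehat\beta\|_0\asymp m^\star$ with probability tending to one.*

For the Lasso in this design, $v^2\asymp\sigma^2+q\ell^2$. Its size is thus of order $\sqrt{nq\log p}$ when $\sigma=O(\ell\sqrt q)$. It is of order $q\log p$ when $\lambda$ is a large multiple of $\sigma\sqrt{nL}$ and $q\to\infty$, so the logarithmic factor in the bound of [2] cannot be removed.

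## 4. Discussion

We have reduced the size of the gEN estimator to that of a fixed-design Lasso with the noise level (4), for an arbitrary covariance matrix. This gives the worst-case order of the size under the compatibility condition, and its exact asymptotics in the design of [17].

The comparison in Theorem 3.1 is made at a common $\lambda$. When $\sigma>0$, the Lasso can also reach a size $O_P(q\log p)$ by taking $\lambda$ of order $\sigma\sqrt{n\log p}$, so we do not claim that gEN beats the best tuned Lasso in that case. Apart from Corollary 3.2(1), our results do not cover data-driven tuning. We do not know whether the condition $ML^2=o(n)$ can be weakened to $ML=o(n)$.

## 5. Proofs

Besides the Gaussian Poincaré inequality, we use the following facts. Here $Z$ is a standard Gaussian vector, $G$ is a standard Gaussian matrix with $n$ rows, and $\|\cdot\|$ is the Euclidean norm.

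* **(F1)** If $U$ is Lipschitz with Jacobian matrix $J$, then $\mathbb E Z'U(Z)=\mathbb E\operatorname{tr}J(Z)$ and $\mathbb E(Z'U(Z)-\operatorname{tr}J(Z))^2=\mathbb E[\|U(Z)\|^2+\operatorname{tr}(J(Z)^2)]$ [2, Theorem 2.1].
* **(F2)** For a bounded set $\mathcal K$, $\ \mathbb E\sup_{u\in\mathcal K}\big|\|Gu\|-\sqrt n\|u\|\big|\le C\,\mathbb E\sup_{u\in\mathcal K}|Z'u|$, where $C$ is absolute [13, Theorem 9.1.1].
* **(F3)** If $G$ has $k\le n$ columns, its singular values are within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [7, Theorem II.13].

### 5.1. Proof of Lemma 2.1

We work with
$$
u=\frac\omega\nu\Sigma^{1/2}(\beta-\bar\beta),\qquad H=\omega^{-1}\Sigma^{-1/2}\Omega\Sigma^{-1/2},\qquad Z=\Sigma^{-1/2}W .
$$
By (A2), $I\preceq H\preceq KI$. By optimality of $\bar\beta$, there is a subgradient $\bar z$ of $\|\cdot\|_1$ at $\bar\beta$ such that
$$
\Phi(u):=\frac\omega{\nu^2}\big(\mathcal R(\beta)-\mathcal R(\bar\beta)\big)=\tfrac12u'Hu+B(u),
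\qquad B(u)=\frac{\omega\ell}{\nu^2}\big(\|\beta\|_1-\bar z'\beta\big).
$$
The function $B$ is convex and nonnegative, and $B(0)=0$.

For $A\subset\{1,\dots,p\}$, let $T_A$ be the image under $\Sigma^{1/2}$ of the vectors supported in $A$, and let $\Pi_A$ be the orthogonal projection on $T_A$. For a symmetric matrix $N$, let $N_{[A]}$ be the operator $\Pi_AN$ restricted to $T_A$. If $\beta$ has support $A$, then $\operatorname{df}(\beta)=\operatorname{tr}H_{[A]}^{-1}$.

For a sign vector $s$ with support $A$, let $\mathcal U_s$ be the set of $u$ such that $\operatorname{sign}(\beta)=s$, and let $\mathcal G_s$ be the common value of $\partial B$ on $\mathcal U_s$. These two sets are convex, and their affine hulls are translates of $T_A$ and $T_A^\perp$ respectively.

Let $U(z)$ maximize $z'u-\Phi(u)$, so that $D(t)=Z'U(tZ)$. Since $\Phi$ is 1-strongly convex and $U(0)=0$, the map $U$ is 1-Lipschitz and $\|U(z)\|^2\le z'U(z)$. The convex sets $H\mathcal U_s+\mathcal G_s$ partition $\mathbb R^p$. In the interior of each of them, $U$ has Jacobian matrix $J=H_{[A]}^{-1}\Pi_A$, and $0\preceq J\preceq\Pi_A$.

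We have
$$
\sum_A\mathbb E\exp\Big(\tfrac14\|\Pi_AZ\|^2-L|A|\Big)=\sum_k\binom pk2^{k/2}(ep)^{-k}\le e .
$$
By Jensen's inequality, every random set $A$ therefore satisfies
$$
\mathbb E\|\Pi_AZ\|^2\le4L\,\mathbb E|A|+4. \tag{7}
$$

Let $f(t)=\mathbb ED(t)$ and let $A_t$ be the support of $\beta(t\nu W)$. By (F1), $f(t)=t\,\mathbb E\operatorname{tr}J(tZ)\ge t\,\mathbb E|A_t|/K$, and $f(1)=m$. For $t\ge1/2$, (7) gives
$$
0\le f'(t)=\mathbb E\,Z'J(tZ)Z\le8KL\,(f(t)+1).
$$
By Gronwall's lemma, $f(t)\le CM$ and $|f(t)-m|\le CML|t-1|$ for $|t-1|\le1/(2L)$. For such $t$, the Poincaré inequality and (7) give
$$
\operatorname{Var}D(t)\le2\,\mathbb E\|U(tZ)\|^2+2t^2\,\mathbb E\|\Pi_{A_t}Z\|^2\le CML .
$$
This proves the first bound. The second follows, since $\mathbb E(D(1)-\operatorname{tr}J(Z))^2\le2m$ by (F1). ∎

### 5.2. Proof of Theorem 2.2

Let $\widehat u$ correspond to $\widehat\beta$. We show that $Z'\widehat u$ is close to $m$ for a suitable Gaussian vector $Z$, and then that $\operatorname{df}(\widehat\beta)$ is close to $Z'\widehat u$.

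The first part is a localization by convexity in the spirit of [6], around the noiseless solution as in [12]. The second part is a computation of Kac–Rice type [1] on the pair formed by the estimator and its subgradient, a parametrization used for fixed designs in [16]. The dimension of the active face is read off from a Jacobian, as in Steiner formulas [8].

**Step 1: decomposition of the design.** We identify $\mathbb R^p$ with $\mathbb R^p\times\{0\}\subset\mathbb R^{p+1}$ and extend $H$ by a last diagonal entry equal to 1. Let
$$
G=(X\Sigma^{-1/2},\ \epsilon/\sigma),\qquad d=v^{-1}\big(\Sigma^{1/2}(\beta^\star-\bar\beta),\ \sigma\big).
$$
If $\sigma=0$, the last column of $G$ is an independent standard Gaussian vector. Then $G$ is an $n\times(p+1)$ standard Gaussian matrix, $\|d\|=1$, and
$$
y-X\beta=v\,Gx,\qquad x=d-\frac u{\omega\sqrt n}.
$$
Up to a positive factor and an additive constant, criterion (2) equals
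$$
\widehat\Phi(u)=\Phi(u)-\zeta'u+\frac1{2\omega}\Big(\frac{\|Gu\|^2}n-\|u\|^2\Big),
\qquad \zeta=\frac{G'Gd}{\sqrt n}-\sqrt n\,d. \tag{8}
$$

The subscript $\perp$ denotes the projection on $d^\perp$. Let $\chi=\|Gd\|$, $a=G'Gd/\chi$ and $V=G'G-aa'$. Conditioning on $Gd$ shows that $a=\chi d+a_\perp$ and that $\chi$, $a_\perp$ and $V$ are independent. Moreover, $\chi^2$ is chi-squared with $n$ degrees of freedom, $a_\perp$ is standard Gaussian on $d^\perp$, and $V$ is a standard Wishart matrix on $d^\perp$ with $n-1$ degrees of freedom.

Let $Z_0\sim\mathcal N(0,1)$ be independent of $G$, and let $Z$ consist of the first $p$ coordinates of $a_\perp+Z_0d$. Then $Z$ is standard Gaussian, and we use it to define $D(t)$. For $u\in\mathbb R^p$,
$$
\zeta'u=\frac\chi{\sqrt n}Z'u+\xi\,d'u,\qquad \xi=\frac{\chi^2-n-\chi Z_0}{\sqrt n}=O_P(1).
$$

**Step 2: localization.** Let $F(t)=\max_u\{tZ'u-\Phi(u)\}$. This function is convex with derivative $D$, and $0\le F(1)\le D(1)$. Put $\check u=U(Z)$ and
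$$
\mathcal E(u)=\Phi(u)-Z'u+F(1)\ \ge\ \tfrac12\|u-\check u\|^2 .
$$
Since $F(1\pm t)\ge F(1)-\mathcal E(u)\pm tZ'u$, we have for all $u$ and all $t>0$
$$
D(1-t)-\frac{\mathcal E(u)}t\le Z'u\le D(1+t)+\frac{\mathcal E(u)}t. \tag{9}
$$

Fix $R\ge1$ and let $\mathcal K=\{\Phi\le RM\}$. This set contains $0$, lies in the ball of radius $\sqrt{2RM}$, and satisfies
$$
\mathbb E\sup_{\mathcal K}|Z'u|\le2(\mathbb EF(1)+RM)\le4RM .
$$
By (8), (F2) and $\chi/\sqrt n=1+O_P(n^{-1/2})$,
$$
r_n:=\sup_{u\in\mathcal K}\big|\widehat\Phi(u)-\mathcal E(u)+F(1)+\xi d'u\big|=O_P(M^{3/2}/\sqrt n)=o_P(M/L).
$$
Suppose that $\check u\in\mathcal K$, and let $u\in\mathcal K$ satisfy $\widehat\Phi(u)\le\widehat\Phi(\check u)$. Then $\mathcal E(u)\le|\xi|\sqrt{2\mathcal E(u)}+2r_n$, and hence
$$
\mathcal E(u)\le2\xi^2+4r_n=O_P(\varepsilon_n^2M/L). \tag{10}
$$
Using (9) with $t=1/(2L)$, we obtain
$$
\Phi(u)\le\mathcal E(u)+Z'u\le D\big(1+\tfrac1{2L}\big)+6L\xi^2+o_P(M).
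$$
The first two terms on the right do not depend on $R$ and are $O_P(M)$ by Lemma 2.1. We also have $\Phi(\check u)\le D(1)=O_P(M)$.

Thus, for $R$ and then $n$ large, the following holds with probability arbitrarily close to one: $\check u\in\mathcal K$, and the convex set $\{\widehat\Phi\le\widehat\Phi(\check u)\}$ does not meet the boundary of $\mathcal K$. This set, which contains $\check u$ and all the minimizers $\widehat u$, is then included in $\mathcal K$. So (10) applies to $\widehat u$. Taking $t=\min(\varepsilon_n,1)/(2L)$ in (9) and using Lemma 2.1 again, we get
$$
\frac{\omega^2}{\nu^2}\|\widehat\beta-\bar\beta\|_\Sigma^2=\|\widehat u\|^2=O_P(M),
\qquad
a_\perp'\widehat u=Z'\widehat u-Z_0d'\widehat u=m+O_P(\varepsilon_nM). \tag{11}
$$

**Step 3: a change of variables.** Let $\Gamma$ be the disjoint union of the sets $\mathcal U_s\times(\mathcal G_s\times\mathbb R)$. Each of them is endowed with the Lebesgue measure of its affine hull, which has dimension $p+1$. For $(u,g)\in\Gamma$, we denote by $A$ the corresponding support. Define
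$$
H_1=H+\frac1\omega\Big(\frac Vn+dd'-I\Big),\qquad
\widehat H=H_1+\frac1\omega\Big(\frac{aa'}n-dd'\Big).
$$
Both matrices are positive semidefinite, because $H\succeq I/\omega$. From now on we condition on $V$. This fixes $H_1$ and does not change the law of $a$.

By (8), $u$ is a minimizer if and only if $\widehat Hu+g=\zeta$ for some $g$ with $(u,g)\in\Gamma$. We call such a pair optimal. Set
$$
z=H_1u+g,\qquad w=z+\big(\sqrt n-d'u/\omega\big)d .
$$
Since $\zeta=\chi a/\sqrt n-\sqrt nd$ and $\chi=a'd$, optimality reads
$$
\rho\,a=w,\qquad \rho=a'x/\sqrt n. \tag{12}
$$
When $\rho>0$, this system can be solved for $a$:
$$
\rho=(w'x/\sqrt n)^{1/2},\qquad a=\Psi(u,g):=w/\rho .
$$
Through these formulas we regard $\rho$, $a$ and $\widehat H$ as functions on the part of $\Gamma$ where $w'x>0$.

Differentiating (12) along a piece of $\Gamma$ gives
$$
\big(\rho I+ax'/\sqrt n\big)\dot a=\widehat H\dot u+\dot g,\qquad \dot u\in T_A,\quad \dot g\in T_A^\perp\subset\mathbb R^{p+1}.
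$$
The matrix on the left has determinant $2\rho^{p+1}$. The linear map on the right is block triangular, with determinant $\det\widehat H_{[A]}$. The Jacobian of $\Psi$ is therefore $\det\widehat H_{[A]}/(2\rho^{p+1})$.

For a fixed $R\geq1$, let $\Gamma_R$ be the set of pairs such that $w'x>0$ and
$$
\|u\|^2\le RM,\quad |a_\perp'u|\le RM,\quad |\rho-1|\le R\sqrt{M/n},\quad |d'z|\le R\sqrt M,\quad \|a\|^2\le Rnp .
$$
For optimal pairs, (11) and (12) give
$$
\rho=\frac\chi{\sqrt n}-\frac{\chi d'u+a_\perp'u}{n\omega}=1+O_P\big(\sqrt{M/n}\big),
\qquad
d'z=\rho\chi-\sqrt n+\frac{d'u}\omega=O_P(\sqrt M).
$$
Hence, for $R$ and $n$ large, all optimal pairs lie in $\Gamma_R$ with unconditional probability arbitrarily close to one. We take $n$ large enough that $\rho\in[1/2,2]$ on $\Gamma_R$. Constants may now depend on $R$.

Let $\varphi_\rho$ be the $\mathcal N(0,\rho^2I)$ density on $d^\perp$. The density of $\chi$ is bounded by an absolute constant, and $z_\perp=\rho a_\perp$. For a measurable $E\subset\Gamma_R$, let $\pi(E)$ be the conditional probability that $E$ contains an optimal pair. The area formula gives
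$$
\pi(E)=\mathbb P(a\in\Psi(E)\mid V)\le C\int_E\varphi_\rho(z_\perp)\det\widehat H_{[A]} . \tag{13}
$$

We compare this integral with a second one. Let $\bar\varphi=\sup_{1/2\le\rho\le2}\varphi_\rho$. Since $\varphi_\rho\le e\,\varphi_{\tilde\rho}$ for $\rho\le\tilde\rho\le e^{1/p}\rho$, we have $\int\bar\varphi\le2ep$. Let $h_1,\dots,h_{|A|}$ be the eigenvalues of $(H_1)_{[A]}$.

Call $\theta\in[-1,1]$ *admissible* for $E$ if $H_1+\theta I$ is positive definite on $T_{A\cup\tilde A}$ for all supports $A,\tilde A$ occurring in $E$. In that case the map $(u,g)\mapsto z+\theta u$ is injective on $E$. Indeed, for two pairs in $E$, we have $u-\tilde u\in T_{A\cup\tilde A}$, and $(u-\tilde u)'(g-\tilde g)\ge0$ by convexity of $B$. This map has Jacobian $\prod_i(h_i+\theta)$, and $|d'(z+\theta u)|\le2R\sqrt M$ on $E$. Consequently,
$$
\int_E\bar\varphi(z_\perp+\theta u_\perp)\prod_i(h_i+\theta)\le8eRp\sqrt M . \tag{14}
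$$

On $\Gamma_R$ we have
$$
\varphi_\rho(z_\perp)\le\bar\varphi(z_\perp+\theta u_\perp)\exp\Big(\theta\frac{a_\perp'u}\rho+2R\theta^2M\Big),
\qquad
\det\widehat H_{[A]}\le(1+Rp^2)\prod_i\Big(h_i+\frac1p\Big).
$$
The second inequality follows from $\widehat H\preceq H_1+I/p+aa'/n$ and the formula for the determinant of a rank-one update. Combining these bounds with (13), (14) and $M\le2p$, we obtain, for every admissible $\theta$,
$$
\pi(E)\le e^{CL+2R\theta^2M}\ \sup_E\ \exp\Big(\theta\frac{a_\perp'u}\rho\Big)\prod_{i=1}^{|A|}\frac{h_i+1/p}{h_i+\theta}. \tag{15}
$$

**Step 4: counting the selected variables.** Let $k_0=\lceil R_1M\rceil$, where $R_1$ is a large constant. For any vector $h$,
$$
h'(H_1-H)h=\omega^{-1}\big(h_\perp'Vh_\perp/n-\|h_\perp\|^2\big).
$$
By (F3) and a union bound, with probability tending to one,
$$
\|(H_1-H)_{[A]}\|_{\rm op}\le\delta_n:=C\sqrt{k_0L/n}\qquad\text{for all }A\text{ with }|A|\le2k_0. \tag{16}
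$$
This event depends only on $V$. We work on it, with $n$ large enough that $\delta_n\le1/2$.

First let $E=\Gamma_R\cap\{|A|>k_0\}$ and $\theta=1$, which is admissible. By (16) and the Courant–Fischer theorem, at least $k_0$ of the $h_i$ are at most $K+1$. Every factor of the product in (15) is at most 1, so
$$
\pi(E)\le e^{CL+4RM}\Big(\frac{K+3/2}{K+2}\Big)^{k_0}.
$$
This tends to 0 if $R_1$ is large enough.

Now consider the pairs in $\Gamma_R$ with $|A|\le k_0$, and take $\theta=\pm\frac14\sqrt{L/M}$. By (16), both values are admissible, all the $h_i$ are at least $1/2$, and
$$
\Big|\sum_ih_i^{-1}-\operatorname{df}(\beta)\Big|\le2\delta_nk_0 .
$$
Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, the logarithm of the product in (15) is at most $2-\theta\sum_ih_i^{-1}+4\theta^2k_0$. Let $E^\pm$ be the set of those pairs for which
$$
\pm\Big(\operatorname{df}(\beta)-\frac{a_\perp'u}\rho\Big)>2\delta_nk_0+R_2\sqrt{ML}.
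$$
With the corresponding sign of $\theta$, (15) gives $\pi(E^\pm)\le\exp(C'L-R_2L/4)$, where $C'$ does not depend on $R_2$. This tends to 0 if $R_2$ is large enough.

We have shown that
$$
\operatorname{df}(\widehat\beta)=\frac{a_\perp'\widehat u}\rho+O_P\big(\sqrt{ML}+M\sqrt{ML/n}\big).
$$
The theorem follows from (11) and $\rho=1+O_P(\sqrt{M/n})$. ∎

### 5.3. Proof of Theorem 2.3

Let $\|w\|_\infty\le\ell/2$ and $h=\beta^0(w)-\beta^\star$. The optimality conditions give
$$
\|h\|_\Sigma^2\le w'h+\ell\|h_S\|_1-\ell\|h_{S^c}\|_1\le\tfrac32\ell\|h_S\|_1-\tfrac12\ell\|h_{S^c}\|_1 .
$$
By (A3), it follows that
$$
\|h\|_1\le\frac{4\sqrt q}\phi\|h\|_\Sigma,\qquad \|h\|_\Sigma\le\frac{3\ell\sqrt q}{2\phi}. \tag{17}
$$

With probability tending to one, $\|W\|_\infty\le2\sqrt L$. As $\ell\ge4\nu\sqrt L$, (17) then applies both to $\bar h=\bar\beta^0-\beta^\star$ and to $\check h=\beta^0(\nu W)-\beta^\star$. Moreover, $\|\check h-\bar h\|_\Sigma=\nu\|U(Z)\|\le\nu\sqrt{D(1)}$. Hence
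$$
D(1)=\frac{W'(\check h-\bar h)}\nu\le\frac{8\sqrt{qL}}\phi\Big(\frac{2\|\bar h\|_\Sigma}\nu+\sqrt{D(1)}\Big).
$$
By (4) and (17), $\|\bar h\|_\Sigma\le\min(v,C\ell\sqrt q)$, so that $D(1)\le C(m^\star+qL)$.

The condition on $\lambda$ gives $m^\star\ge\min(\sqrt{nqL},4qL)$. As $m^\star=o(n)$, we get $qL=o(n)$, and thus $qL\le m^\star$ for $n$ large. Lemma 2.1 now yields $M\le Cm^\star+C\sqrt{ML}$, that is, $M=O(m^\star)$. Theorem 2.2 applies and gives $\|\widehat\beta\|_0=O_P(M)$. ∎

### 5.4. Proof of Theorem 3.1

For $h\in\mathbb R^p$, let $s_1=\sum_{j\le q}h_j$ and $s_2=\sum_{j>q}h_j$. Then
$$
\|h\|_\Sigma^2=(1-\alpha_1)\sum_{j\le q}\Big(h_j-\frac{s_1}q\Big)^2+\gamma s_1^2+\frac{(\alpha_2s_1+\alpha_3s_2)^2}{\alpha_3}+\delta\sum_{j>q}h_j^2 . \tag{18}
$$
Thus $\lambda_{\min}(\Sigma)\ge\min(1-\alpha_1,q\gamma,\delta)$, and (A2) holds for the three estimators.

The pair $(\Delta_\tau,\mu_\tau)$ is the unique solution of
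$$
(\bar\alpha+\tau/q)\Delta-\alpha_2\mu=\ell+\tau b,\qquad \alpha_2\Delta-\alpha_3\mu=\ell. \tag{19}
$$
The number $\Delta_\tau$ is the average of $\Delta_0$ and $qb$ with weights $\gamma$ and $\tau/q$. Since $\Delta_0<qb$, it increases with $\tau$ and stays below $qb$. Hence $\mu_\tau\ge\mu_0=\ell(\alpha_2-\bar\alpha)/(\alpha_3\gamma)>0$.

We first solve the Gaussian problem, with $\nu$ as a free parameter.

**Lemma 5.1.** *Keep the fixed parameters of Theorem 3.1, with $Q=I_p$ and $\tau\ge0$. If $\nu\sqrt L\to0$ and $p\nu\to\infty$, then the first $q$ coordinates of $\beta(\nu W)$ are positive with probability tending to one, and*
$$
\|\beta(\nu W)\|_0=(1+o_P(1))\,\Lambda\sqrt{2\log(p\nu)},\qquad \Lambda=\frac{(\delta+\tau)\mu_\tau}{\nu\sqrt\delta}.
$$

*Proof.* For $j>q$, write $W_j=\sqrt{\alpha_3}\,Y_0+\sqrt\delta\,Y_j$ with independent standard Gaussian variables $Y_0,Y_j$. By strict convexity, it suffices to exhibit one solution of the optimality conditions. We look for it in the form
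$$
\beta_j>0\quad(j\le q),\qquad \beta_j=\frac{\nu\sqrt\delta}{\delta+\tau}(Y_j-t)_+\quad(j>q),\qquad 0\le t\le2\sqrt L .
$$

Put $\Delta=\sum_{j\le q}(b-\beta_j)$ and $\mu=\sum_{j>q}\beta_j$. The conditions for $j\le q$ are
$$
(1-\alpha_1)(b-\beta_j)+\alpha_1\Delta-\alpha_2\mu-\tau\beta_j+\nu W_j=\ell .
$$
They determine $\beta_1,\dots,\beta_q$ from $\mu$. They give $\beta_j=b-\Delta/q+O_P(\nu)$, and their average is the first equation of (19) up to $O_P(\nu)$.

For $j>q$, we impose
$$
\alpha_2\Delta-\alpha_3\mu=\ell-\nu\big(\sqrt{\alpha_3}\,Y_0+\sqrt\delta\,t\big).
$$
The $j$th coordinate of $\Sigma(\beta^\star-\beta)-\tau\beta+\nu W$ is then $\ell-\nu\sqrt\delta\,(t-Y_j)_+$. It equals $\ell$ when $\beta_j>0$. With probability tending to one, it lies in $[-\ell,\ell]$ for all $j>q$ and all $t\le2\sqrt L$.

After eliminating $\Delta$, a single equation remains, namely $\mu=\mu_\tau(1+e_n(t))$, where $e_n$ is affine and uniformly $o_P(1)$ on $[0,2\sqrt L]$. Equivalently,
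$$
\sum_{j>q}(Y_j-t)_+=\Lambda\,(1+e_n(t)). \tag{20}
$$

Fix $\varepsilon\in(0,1)$ and define $t_-<t_+$ by $(p-q)\,\mathbb E(Y_0-t_\pm)_+=(1\mp\varepsilon)\Lambda$. Since $\Lambda\to\infty$ and $p/\Lambda\to\infty$, we have $t_\pm\sim\sqrt{2\log(p\nu)}$, and $t_\pm\in[0,2\sqrt L]$ eventually. At $t_\pm$, the left side of (20) has variance $O(\Lambda)$. By Chebyshev's inequality and continuity, (20) has a root in $[t_-,t_+]$ with probability tending to one.

At this root, $\beta_j=b-\Delta_\tau/q+o_P(1)$ for $j\le q$, which is positive with probability tending to one. The number of $j>q$ with $Y_j>t$ lies between two binomial variables with means
$$
(p-q)\,\mathbb P(Y_0>t_\pm)\sim(1\mp\varepsilon)\Lambda\,t_\pm\to\infty .
$$
As $\varepsilon$ is arbitrary, the lemma follows. ∎

We now compute $v$. For the Elastic Net and $p$ large, $\bar\beta$ is positive and constant on each of the two blocks. Indeed, the optimality conditions for such a vector are (19) with $\alpha_3$ replaced by $\alpha_3+(\delta+\tau)/(p-q)$, and their solution tends to $(\Delta_\tau,\mu_\tau)$. By (18), $v\to v_\tau$.

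The case $\tau=0$ also gives
$$
\|\bar\beta^0\|_1\to x_0+\mu_0,\qquad \|\bar\beta^0\|_\Sigma^2\to\bar\alpha x_0^2+2\alpha_2x_0\mu_0+\alpha_3\mu_0^2 .
$$
So for gEN, by (4), $v$ tends to the denominator of $c_{\rm gEN}(\tau)$.

Apply Lemma 5.1 with $\nu=v/\sqrt n$, taking $\tau=0$ in the lemma for gEN. In each case,
$$
\|\beta(\nu W)\|_0=(c+o_P(1))\sqrt{2n\log(p/\sqrt n)} .
$$
For gEN and the Lasso, $\operatorname{df}(\beta)=\|\beta\|_0$. For the Elastic Net, $\Sigma-\delta I$ has rank at most $q+1$, so that $\operatorname{df}(\beta)=\frac\delta{\delta+\tau}\|\beta\|_0+O(1)$ uniformly in $\beta$.

The second bound of Lemma 2.1 thus identifies $m$ up to a factor $1+o(1)$, and shows that $L\ll m=O(\sqrt{nL})\ll n/L^2$. Theorem 2.2 gives the announced count. By (11) and the lower bound on $\lambda_{\min}(\Sigma)$, we have $\|\widehat\beta-\bar\beta\|\to0$ in probability, which gives the active signs.

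Finally, $c_{\rm gEN}$ is strictly decreasing because $x_0,\mu_0>0$. The ratio
$$
\frac{\mu_\tau}{v_\tau}=\frac{\alpha_2-\ell/\Delta_\tau}{\alpha_3\sqrt{\gamma+(\sigma^2+\ell^2/\alpha_3)/\Delta_\tau^2}}
$$
increases with $\Delta_\tau$, so $c_{\rm EN}$ is strictly increasing. ∎

### 5.5. Proof of Corollary 3.2

Since $X$ has a density, almost surely the Lasso solution is unique for all $y$ and all $\lambda>0$ [11]. When $\sigma=0$, a vector $\beta^\star+\lambda h$ whose first $q$ coordinates are positive is the solution if and only if
$$
-2X'Xh\in\{1\}^q\times\partial\|h_{S^c}\|_1 .
$$
This condition does not involve $\lambda$, and positivity is preserved when $\lambda$ decreases. By uniqueness, all the Lasso solutions with the right active signs share the same $h$, and hence the same false positives. Theorem 3.1, applied to one small fixed $\ell$, proves the first assertion.

For the second assertion, (5) gives $\|\beta^\star\|_\Sigma/2\le v\le\|\beta^\star\|_\Sigma$. Theorem 2.3 therefore applies, with $m^\star=O(L)$. By (11) and (17), $\|2\widehat\beta-\beta^\star\|_\Sigma=O_P(\sqrt{L/n})$, which gives the active signs. ∎

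### 5.6. Proof of Proposition 3.3

For $C_0\ge8$, Theorem 2.3 gives $m=O(m^\star)$. By Theorem 2.2, it remains to show that $m\ge cm^\star$ for some $c>0$.

The problem defining $\beta^0(\nu W)$ splits over the $r$ blocks. Consider one block, with $b=\ell=1$, so that $\Delta_0=100/29<5$ and $x_0>0$. There are absolute constants $c,C_1>0$ with the following property. If $\nu\sqrt{\log(ep_0)}\le1/C_1$ and $p_0\nu\ge C_1$, then with probability at least $1/2$ the solution has positive active coordinates and at least $c\,\nu^{-1}\sqrt{\log(p_0\nu)}$ non null coordinates. Otherwise, a sequence of counterexamples would contradict Lemma 5.1.

By homogeneity, the same holds for any $b=\ell$, with $\nu$ replaced by $\nu/\ell$. It also holds for $b>\ell$, since adding $b-\ell$ to the active coordinates preserves the optimality conditions.

In each block $\bar\beta^0\ne0$, because $\Sigma\beta^\star$ has entries larger than $\ell$. Some coordinate of $\Sigma(\beta^\star-\bar\beta^0)$ in each block thus has absolute value $\ell$, and the Cauchy–Schwarz inequality gives $v^2\ge r\ell^2$. Consequently,
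$$
\frac{p_0\nu}\ell\ge\frac p{\sqrt{nr}}\ge p^{\vartheta}.
$$
With $C_0=\max(8,2C_1)$ we also have $\nu\sqrt L/\ell\le1/C_1$. For $n$ large, we conclude that
$$
m\ge\frac{cr}2\,\frac\ell\nu\sqrt{\vartheta\log p}\ \ge\ c'\,\frac{q\ell\sqrt{nL}}v\ \ge\ c'm^\star . \qquad ∎
$$
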